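\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{fullerm}{Theorem 1 (complete statement)}
\newtheorem*{fullsgd}{Theorem 2 (complete statement)}
\allowdisplaybreaks

\title{Short Proofs for Federated Residual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main regret bounds of Agarwal, Langford and Wei for federated residual learning with delays. For the SGD algorithm, a shift of the clients' clocks merges all updates into one projected step, and a single potential telescopes. For the ERM algorithm, a linear recursion takes the place of a nonlinear one. The second proof also improves the cost of a delay $\tau$ over $T$ rounds from $(\tau/T)^{3/4}$ to $\tau/T$, up to logarithms.
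\end{abstract}

\section{Introduction}

In federated residual learning \citep{alw}, each client predicts with two models: a global one kept by a server, and a local one of its own. Messages between the server and the clients arrive late. \citet{alw} proved that the clients still share the statistical cost of the global model, and that the delay enters only the lower-order terms of the regret. Their result has two forms, one for empirical risk minimization (ERM, their Theorem~1) and one for stochastic gradient descent (SGD, their Theorem~2). We prove both.

The original proofs use eleven lemmas. Most of the work has three causes:
\begin{enumerate}
\item For ERM, the progress of a step is quadratic in the current gap. The gap may be negative, which needs a separate estimate, and the nonlinear recursion is solved by a three-term ansatz.
\item For SGD, the global and local models are analyzed separately. Each analysis leaves a remainder of first order in the delay, and a third argument combines the remainders.
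\item In both of those analyses, the new iterate is correlated with the gradient noise. The error is split into three sums, one of which is cancelled against the squared step lengths.
\end{enumerate}

None of these steps is needed. For ERM, we compare the server's model with a point that moves a \emph{prescribed} fraction of the way to the comparator. The resulting inequality is linear in the gap, holds for either sign, and telescopes. For SGD, we index the local models by the server's clock, so that there is only one recursion. We then regard the noise as a displacement of the point from which a \emph{noiseless} step is taken. It raises a quadratic potential by exactly its weighted variance, and is never multiplied by the new iterate.

The SGD proof uses no lemma. The ERM proof uses one, a standard uniform convergence bound, which we prove. Both have explicit constants.

\subsection{Related work}

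The algorithms and the theorems are due to \citet{alw}, and we know of no other proof of either theorem. Their SGD analysis follows \citet{ad}, who treat delayed gradients of one common objective. The argument closest to ours is that of \citet{faj}, for one delayed gradient per step. From it we take the idea of applying convexity and smoothness at the stale point in order to bound the loss of the newest iterate; see also \citet{afj} for deterministic aggregated gradients. Their proof keeps the squared step length to absorb the noise. Our bound for one noisy step is of a classical kind \citep{lan,dekel}, and we only shorten its derivation. Auxiliary iterates also drive the concise analysis of \citet{sk}, which is for unconstrained problems and does not cover the projections used here.

The original ERM analysis builds on \citet{beck}. Comparing a step of alternating minimization with a convex combination appears in \citet{both}, who then optimizes the weight and obtains a quadratic recursion. Prescribing the weight is familiar from the Frank--Wolfe method \citep{jaggi}. The cost of enlarging a sample, the second part of Lemma~\ref{lem:sample}, is due to \citet{dlh}, who use it for strongly convex problems. Our contribution is the clock shift and the arrangement of these tools that removes the three steps listed above.

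\section{Problem Setting}

There are $P$ clients and $T$ rounds. The global model $w^g\in\mathbb{R}^d$ and the local models $w_i\in\mathbb{R}^{d_i}$ lie in Euclidean balls of radius $D$ about the origin, and $\Pi_D$ is the projection onto such a ball. Client $i$ has uplink delay $\alpha_i$, downlink delay $\beta_i$ and round-trip delay $\tau_i=\alpha_i+\beta_i\le\tau$. In round $t$ it plays $(w^g_{t-\beta_i},w_{i,t})$ and then observes a random loss function $\ell_{i,t}$. The loss functions are independent, and their distribution depends only on $i$. Against a fixed feasible comparator $x_*=(w^g_*,w_{1,*},\dots,w_{P,*})$, the regret is
\[
\Reg=\E\left[\frac1{PT}\sum_{i=1}^P\sum_{t=1}^T\Big(\ell_{i,t}(w^g_{t-\beta_i},w_{i,t})-\ell_{i,t}(w^g_*,w_{i,*})\Big)\right].
\]

\paragraph{Notation and assumptions.}
We stack the models as $x=(w^g,w_1,\dots,w_P)\in K$, where $K$ is the product of the $P+1$ balls. We view $\ell_{i,t}$ as a function on $K$ that depends on two blocks, and write $\|x\|_i^2=\|w^g\|^2+\|w_i\|^2$. The assumptions are those of \citet{alw}. On $K$, each loss takes values in $[0,1]$, has gradient of norm at most $G$, and is convex and $\gamma$-smooth:
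\begin{equation}\label{eq:smooth}
0\le \ell_{i,t}(y)-\ell_{i,t}(x)-\nabla\ell_{i,t}(x)\cdot(y-x)\le\frac\gamma2\|y-x\|_i^2 .
\end{equation}
The mean loss $L_i=\E\,\ell_{i,t}$ inherits these properties. We write $\Var[v]=\E\|v-\E v\|^2$.

\section{Algorithms}

We recall the two algorithms and state their guarantees. The appendix contains the complete statements and proofs.

\subsection{ERM-based approach}

FedRes.ERM is defined for common delays $\alpha_i=\alpha$ and $\beta_i=\beta$, with $\tau=\alpha+\beta$. Its updates are
\begin{equation}\label{eq:erm}
w_{i,t}=\argmin_{\|w\|\le D}\sum_{s=1}^{t-1}\ell_{i,s}(w^g_{t-\beta},w),
\qquad
w^g_{t+1}=\argmin_{\|w\|\le D}\sum_{i=1}^P\sum_{s=1}^{t-\alpha}\ell_{i,s}(w,w_{i,t-\alpha}).
\end{equation}
Ties are broken by a fixed measurable rule. A model for which no data are yet available is an arbitrary fixed feasible point.

\begin{theorem}\label{thm:erm}
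If $\Var[\ell_{i,t}(x)]\le\sigma^2$ for all $i,t$ and $x\in K$, and $N=d+\sum_i d_i$, then FedRes.ERM satisfies
\[
\Reg=\otil\left(\sqrt{\frac{N\sigma^2}{PT}}+\frac{(1+\gamma D^2)(\tau+1)+N/P}{T}\right).
\]
\end{theorem}

The original bound, whose proof takes $\tau\ge1$, has the same leading term. It has $N$ in place of $N/P$ in the second term, and a further term $(1+\gamma D^2)(\tau/T)^{3/4}$. It therefore follows from Theorem~\ref{thm:erm}.

\subsection{SGD-based approach}

Let $\nabla^g_{i,s}$ and $\nabla^l_{i,s}$ be the global and local parts of $\nabla\ell_{i,s}(w^g_{s-\beta_i},w_{i,s})$. FedRes.SGD performs
\begin{equation}\label{eq:sgd}
w_{i,t}=\Pi_D\big(w_{i,t-1}-\eta_i\nabla^l_{i,t-\tau_i}\big),
\qquad
w^g_t=\Pi_D\Big(w^g_{t-1}-\eta\sum_{i=1}^P\nabla^g_{i,t-\alpha_i}\Big).
\end{equation}
Models and gradients with a nonpositive time index are zero. The rule presupposes $\tau_i\ge1$, since otherwise $w_{i,t}$ would be computed from a gradient at $w_{i,t}$ itself.

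\begin{theorem}\label{thm:sgd}
If $\Var[\nabla\ell_{i,t}(x)]\le\sigma^2$ for all $i,t$ and $x\in K$, then FedRes.SGD with the step sizes \eqref{eq:steps} satisfies
\[
\Reg=\order\left(\sqrt{\frac{\big(\|w^g_*\|^2+\sum_{i}\|w_{i,*}\|^2\big)\sigma^2}{PT}}
+\frac{(\gamma D^4G^2\tau^2)^{1/3}}{T^{2/3}}+\frac{DG\tau}{T}\right).
\]
\end{theorem}

This is the bound of \citet{alw}, and we also recover their bound for arbitrary step sizes. Our tuning differs from theirs in letting the clients take longer steps than the server. Appendix~\ref{app:steps} shows that the common step size proposed in their appendix does not give the stated rate uniformly in $P$.

\section{Conclusion}

Each of the two guarantees comes from one telescoping inequality. For ERM, the quantity that telescopes is the empirical gap times the sample size. For SGD, it is a weighted squared distance to the comparator, read on the server's clock. The mini-batch and contextual bandit bounds of \citet{alw} use Theorem~\ref{thm:sgd} only through its statement, so the new proof serves for them as well.

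\appendix
\section*{Appendix}

The appendix has three parts, which can be read independently:
\begin{itemize}
\item[A.] Proof of the ERM bound.
\item[B.] Proof of the SGD bound.
\item[C.] An example that explains the change of step sizes.
\end{itemize}

\section{Proof for Theorem~\ref{thm:erm} (FedRes.ERM)}

Define
\[
F=\frac1P\sum_{i=1}^PL_i,\qquad
F_n=\frac1{Pn}\sum_{i=1}^P\sum_{s=1}^n\ell_{i,s},\qquad
\varepsilon_n=2\sigma\sqrt{\frac{\Lambda}{Pn}}+\frac{\Lambda}{Pn}+\frac1T,
\]
where $\Lambda=N\log(1+6GDT)$. We begin with the statistical estimate.

\begin{lemma}\label{lem:sample}
If $x\in K$ is determined by the losses of the first $m\ge1$ rounds, and $n\ge m$, then
\[
\E F(x)\le\E F_m(x)+\varepsilon_m
\qquad\text{and}\qquad
\E F_n(x)\le \E F_m(x)+\frac{n-m}{n}\,\varepsilon_m .
\]
\end{lemma}

\begin{proof}
By comparing volumes, a ball of radius $D$ in $\mathbb{R}^k$ has an $r$-net of size at most $(1+2D/r)^k$. Take $r=1/(3GT)$ and let $M\subset K$ be the product of these nets. Then $\log|M|\le\Lambda$, and rounding $x$ to $M$ changes $F-F_m$ by at most $2\sqrt2\,Gr\le1/T$.

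Let $0<\lambda\le1$. Since $e^q\le1+q+q^2$ for $|q|\le1$, each fixed $z$ satisfies $\E e^{\lambda(L_i(z)-\ell_{i,s}(z))}\le e^{\lambda^2\sigma^2}$. By Jensen's inequality and independence,
\[
\E\max_{z\in M}(F-F_m)(z)\le\frac1{\lambda Pm}\log\sum_{z\in M}\E e^{\lambda Pm(F-F_m)(z)}\le\frac{\Lambda}{\lambda Pm}+\lambda\sigma^2 .
\]
Taking $\lambda=\min\{1,\sqrt{\Lambda/(Pm\sigma^2)}\}$ gives the first claim. Later rounds are independent of $x$, so $\E F_n(x)=\frac mn\E F_m(x)+\frac{n-m}n\E F(x)$, which gives the second.
\end{proof}

\begin{fullerm}
Let $a=2\sigma\sqrt{\Lambda/P}$, $b=\Lambda/P+(1+\gamma D^2)(\tau+1)$ and $\rho=1+\log T$. If $\Var[\ell_{i,t}(x)]\le\sigma^2$ for all $i,t$ and $x\in K$, then FedRes.ERM satisfies
\[
\Reg\le\frac{10a}{\sqrt T}+\frac{6b\rho^2}{T}.
\]
\end{fullerm}

\begin{proof}
Put $h=\tau+1$. Let $x_n=(u_n,v_n)$ be the point played in round $n+1$, with global part $u_n=w^g_{n+1-\beta}$ and local part $v_n=(w_{i,n+1})_{i\le P}$. Write likewise $x_*=(u_*,v_*)$. The point $x_n$ is determined by the first $n$ rounds, and for $n\ge1$ the updates \eqref{eq:erm} say that
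\[
v_n\text{ minimizes }F_n(u_n,\cdot),\qquad u_{n+h}\text{ minimizes }F_{n+1}(\cdot,v_n).
\]

Fix $n\ge1$, and set $\theta=h/(n+h)$ and $\bar u=u_n+\theta(u_*-u_n)$. The optimality of $v_n$ gives $\nabla_vF_n(x_n)\cdot(v_*-v_n)\ge0$. Hence, by the two sides of \eqref{eq:smooth},
\begin{align}
F_n(\bar u,v_n)&\le F_n(x_n)+\theta\,\nabla F_n(x_n)\cdot(x_*-x_n)+2\gamma D^2\theta^2\nonumber\\
&\le(1-\theta)F_n(x_n)+\theta F_n(x_*)+2\gamma D^2\theta^2.\label{eq:fw}
\end{align}
Now follow one round trip. The points $(u_{n+h},v_n)$ and $(\bar u,v_n)$ are determined by the first $n+1$ and $n$ rounds respectively. Also $\varepsilon_{n+1}\le\varepsilon_n$, and both $\frac{h-1}{n+h}$ and $\frac1{n+1}$ are at most $\theta$. Therefore
\begin{align*}
\E F_{n+h}(x_{n+h})
&\le\E F_{n+h}(u_{n+h},v_n)\tag{optimality of $v_{n+h}$}\\
&\le\E F_{n+1}(u_{n+h},v_n)+\theta\varepsilon_n\tag{Lemma~\ref{lem:sample}}\\
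&\le\E F_{n+1}(\bar u,v_n)+\theta\varepsilon_n\tag{optimality of $u_{n+h}$}\\
&\le\E F_n(\bar u,v_n)+2\theta\varepsilon_n.\tag{Lemma~\ref{lem:sample}}
\end{align*}
Let $e_n=\E F_n(x_n)-F(x_*)$ and $\delta_n=a/\sqrt n+b/n$. Insert \eqref{eq:fw}, use $\E F_n(x_*)=F(x_*)$, and multiply by $n+h$. For $n\le T$ we get
\begin{equation}\label{eq:rec}
(n+h)e_{n+h}-ne_n\le2h(\varepsilon_n+\gamma D^2\theta)\le2h\delta_n .
\end{equation}

It remains to sum. We have $ne_n\le2h$ for $n<2h$, and $h\delta_n\le\delta_{n-h+1}+\dots+\delta_n$ for $n\ge h$. Telescoping \eqref{eq:rec} in steps of $h$ thus gives
\[
ne_n\le2h+2\sum_{m=1}^n\delta_m\le4a\sqrt n+4b\rho\qquad(1\le n\le T).
\]
By Lemma~\ref{lem:sample}, the expected excess loss in round $n+1$, averaged over the clients, is
\[
\E F(x_n)-F(x_*)\le e_n+\varepsilon_n\le\frac{5a}{\sqrt n}+\frac{5b\rho}{n}.
\]
Sum over $1\le n<T$, add at most $1\le b\rho^2$ for the first round, and divide by $T$.
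\end{proof}

The constant $G$ enters only through the logarithm in $\Lambda$, and there $GD$ can be replaced by $2+\gamma D^2$. Indeed, for a loss $\ell$ and $x,y\in K$, \eqref{eq:smooth} gives $\nabla\ell(x)\cdot(y-x)\le1$ and $\nabla\ell(x)\cdot x\le1+\gamma D^2$. Adding these and maximizing over $\|y\|\le D$ gives $D\|\nabla\ell(x)\|\le2+\gamma D^2$.

\section{Proof for Theorem~\ref{thm:sgd} (FedRes.SGD)}

\begin{fullsgd}
Let $\Var[\nabla\ell_{i,t}(x)]\le\sigma_i^2\le\sigma^2$ for all $i,t$ and $x\in K$. For all positive step sizes, FedRes.SGD satisfies
\begin{equation}\label{eq:general}
PT\cdot\Reg\le\frac{\|w^g_*\|^2}{2\eta}+\sum_{i=1}^P\left(\frac{\|w_{i,*}\|^2}{2\eta_i}+Tp_i+Tq_i+3DG\tau_i\right),
\end{equation}
where $p_i=\frac12(\eta+\eta_i)\sigma_i^2$ and $q_i=\frac\gamma2G^2\tau_i^2(\eta^2P^2+\eta_i^2)$. In particular, for $R\ge\|x_*\|$ and
\begin{equation}\label{eq:steps}
\eta=\min\Big\{\eta_0,\frac\kappa P\Big\},\quad \eta_i=\min\{\eta_0,\kappa\},
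\quad\text{where}\quad
\eta_0=\frac{R}{\sigma\sqrt{PT}},\quad\kappa=\Big(\frac{D^2}{\gamma G^2\tau^2T}\Big)^{1/3},
\end{equation}
we have
\begin{equation}\label{eq:tuned}
\Reg\le\frac{3R\sigma}{2\sqrt{PT}}+\frac{2(\gamma D^4G^2\tau^2)^{1/3}}{T^{2/3}}+\frac{3DG\tau}{T}.
\end{equation}
\end{fullsgd}

\begin{proof}
\emph{One recursion.} Continue \eqref{eq:sgd} beyond time $T$, setting the gradients of rounds after $T$ to zero, and put
\[
x_t=(w^g_t,\,w_{1,t+\beta_1},\dots,w_{P,t+\beta_P}).
\]
Then $x_t=0$ for $t\le0$, and in round $s$ client $i$ plays its two blocks of $x_{s-\beta_i}$. Let $A$ be the diagonal matrix that scales the blocks by $\eta,\eta_1,\dots,\eta_P$, and let $I_t=\{i:1\le t-\alpha_i\le T\}$. With $\Pi$ the blockwise projection onto $K$, the updates \eqref{eq:sgd} become
\[
x_t=\Pi(x_{t-1}-Ag_t),\qquad g_t=\sum_{i\in I_t}\nabla\ell_{i,t-\alpha_i}(x_{t-\tau_i}).
\]
By induction, $x_t$ is determined by $\calH_t=\{\ell_{i,s}:s+\alpha_i\le t\}$. The losses in $g_t$ are independent of each other and of $\calH_{t-1}$, and $\tau_i\ge1$. Hence $\E\ell_{i,s}(x_{s-\beta_i})=\E L_i(x_{s-\beta_i})$ for $1\le s\le T$, and
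\[
m_t:=\E[g_t\mid\calH_{t-1}]=\sum_{i\in I_t}\nabla L_i(x_{t-\tau_i}).
\]

\emph{One step.} Let $\Phi(x)=\frac12(x-x_*)\cdot A^{-1}(x-x_*)$. Apply the noise first and the mean gradient second:
\[
y_t=x_{t-1}-A(g_t-m_t),\qquad x_t=\Pi(y_t-Am_t).
\]
Given $\calH_{t-1}$, the noise $g_t-m_t$ is a sum of independent centered vectors, the $i$th supported on the two blocks of client $i$. Their variances add, so
\begin{equation}\label{eq:noise}
\E\Phi(y_t)\le\E\Phi(x_{t-1})+\sum_{i\in I_t}p_i .
\end{equation}
The optimality condition of the projection, in each block, gives $(y_t-Am_t-x_t)\cdot A^{-1}(x_t-x_*)\ge0$. Since $\Phi$ is convex, it follows that
\begin{equation}\label{eq:proj}
m_t\cdot(x_t-x_*)\le\nabla\Phi(x_t)\cdot(y_t-x_t)\le\Phi(y_t)-\Phi(x_t).
\end{equation}
A step moves the global block by at most $\eta PG$ and local block $i$ by at most $\eta_iG$, so $\frac\gamma2\|x_t-x_{t-\tau_i}\|_i^2\le q_i$. Expand $L_i$ at $x_{t-\tau_i}$ by \eqref{eq:smooth}, from above for $L_i(x_t)$ and from below for $L_i(x_*)$:
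\[
L_i(x_t)-L_i(x_*)\le\nabla L_i(x_{t-\tau_i})\cdot(x_t-x_*)+q_i .
\]
Summing over $i\in I_t$ and using \eqref{eq:proj} and \eqref{eq:noise}, we obtain
\[
\E\sum_{i\in I_t}\big(L_i(x_t)-L_i(x_*)\big)\le\E\Phi(x_{t-1})-\E\Phi(x_t)+\sum_{i\in I_t}(p_i+q_i).
\]

\emph{Summation.} Let $r_{i,s}=\E L_i(x_{s-\beta_i})-L_i(x_*)$, so that $PT\cdot\Reg=\sum_i\sum_{s=1}^Tr_{i,s}$. Adding the last display over $t=1,\dots,T+\tau$ gives
\[
\sum_{i=1}^P\sum_{s=1}^Tr_{i,s+\tau_i}\le\Phi(0)+T\sum_{i=1}^P(p_i+q_i).
\]
Since $L_i$ varies by at most $2\sqrt2\,DG$ on $K$, the shift of the index costs
\[
\sum_{s=1}^T(r_{i,s}-r_{i,s+\tau_i})=\sum_{s=1}^{\tau_i}(r_{i,s}-r_{i,s+T})\le3DG\tau_i .
\]
This proves \eqref{eq:general}. The step sizes \eqref{eq:steps} give $\Phi(0)\le R^2/(2\eta_0)+PD^2/\kappa$, $p_i\le\eta_0\sigma^2$ and $q_i\le\gamma G^2\tau^2\kappa^2$, and substituting these proves \eqref{eq:tuned}.
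\end{proof}

The form in the main text is the case $R=\|x_*\|$. If $\sigma=0$, read $\eta_0=\infty$. If $R=0$, take zero step sizes, so that the models stay at $x_*=0$ and the regret is zero.

\section{The Failure of the Original Step Size for Many Clients}\label{app:steps}

The appendix of \citet{alw} gives $\eta$ and all $\eta_i$ one common value, which is at most $\big(\|x_*\|^2/(\gamma P^3G^2\tau^2T)\big)^{1/3}$. Consider one-dimensional models, the deterministic losses $\ell_{i,t}=(1-w_i)^2/4$, the comparator $x_*=(0,1,\dots,1)$, and delays $\alpha_i=1$, $\beta_i=0$. All assumptions hold with $D=G=\gamma=\sigma=\tau=1$.

With $P=8T$ clients, the common step size is at most $(P^2T)^{-1/3}=1/(4T)$. Thus $w_{i,t}\le1/4$ in every round, and $\Reg\ge9/64$. The bound of Theorem~\ref{thm:sgd} is $\order(T^{-1/2})$ on this instance. Only the tuning is at fault: the step sizes \eqref{eq:steps} attain the stated bound for every $P$.

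\end{document}
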